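# Exact Sparsity Thresholds for Estimating the Maximum Sharpe Ratio in High-Dimensional Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the maximum Sharpe Ratio of $p$ assets can be estimated from $n$ periods. Returns are i.i.d. Gaussian with a fixed number of observed, pervasive factors. The precision matrix of the errors has eigenvalues bounded above and below, and at most $s$ nonzero entries in each row. We take $n^{1+\eta}\le p\le n^{1/\eta}$ for a small fixed $\eta>0$. The squared maximum Sharpe Ratio is at most $R\in[1,p]$, and consistency means an error that is uniformly $o_p(R)$. We prove that: (1) with $p\le n^{3/2-\eta}R$, a consistent estimator exists if and only if $s=o(\sqrt{n\log n})$; (2) with $p\ge n^{3/2+\eta}R$, one exists if and only if $s=o(\sqrt{n/\log n})$ and $p=o(n^2R^2)$; and (3) in the second case, for $s\ge n^\eta$, the minimax error is of order $\min\{R,\ Rs\sqrt{\log n/n}+\sqrt p/n\}$. The results also hold when the portfolio weights must sum to one. The estimator in (1) is not a polynomial-time procedure, but it works in cases where the precision matrix has no consistent estimator in spectral norm.

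## 1 Introduction

The maximum Sharpe Ratio summarizes the best trade-off between return and risk that a market offers. It depends on the precision matrix of returns, so estimating it is difficult when the number of assets, $p$, is much larger than the time span, $n$.

Caner, Medeiros and Vasconcelos (2023), henceforth CMV, approach the problem through a factor model whose errors have a sparse precision matrix. They estimate this matrix by nodewise regression on residuals and plug it into the Sharpe Ratio formulas. With $s$ nonzero entries per row, their bound on the relative error is of order at least $s^2\sqrt{\log p/n}$. It vanishes only if $s=o((n/\log p)^{1/4})$. This leaves open how much sparsity is needed, and whether a plug-in estimator is the right tool.

We answer both questions in the Gaussian version of their model. Let $R$ bound the squared maximum Sharpe Ratio. Under Assumptions 1–3 below, the answer is as follows.

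| Regime | Consistent estimation is possible if and only if | Estimator |
|---|---|---|
| $p\ge n^{3/2+\eta}R$ | $s=o(\sqrt{n/\log n})$ and $p=o(n^2R^2)$ | nodewise regression with sample splitting |
| $p\le n^{3/2-\eta}R$ | $s=o(\sqrt{n\log n})$ | a new nonlinear bias correction |

In the first regime, the usual condition $s\sqrt{\log p/n}\to0$ of nodewise regression is necessary for every method. In the second regime it is not necessary, and the logarithm moves to the numerator. The switch comes from having to estimate expected returns. For a bounded Sharpe Ratio it occurs at about $n^{3/2}$ assets.

### 1.1 The Role of Sparsity

A pilot estimator of the precision matrix can miss $s$ entries per row, each of size $\sqrt{\log n/n}$. If these errors line up with expected returns, they add up. The standard linear correction removes them but leaves a quadratic remainder, which need not vanish once $s\gtrsim\sqrt{n/\log n}$.

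For a suitable pilot, the two errors have different shapes. The first is sparse, while the second is spread over many much smaller entries. A sine function can separate them, because it is almost linear at small arguments and bounded at large ones. The resulting bias is of order $s/\sqrt{n\log n}$.

This correction adds noise of order nearly $n^{-1/2}$ to a quadratic form in a unit vector. Estimated pricing errors have squared length up to order $R+p/n$. The noise is therefore affordable when $p$ is well below $n^{3/2}R$. Our lower bounds show that neither threshold in the table can be improved.

### 1.2 Related Literature and Main Takeaways

The closest work is CMV, which builds on Callot et al. (2021). CMV allow serial dependence, non-Gaussian data, a growing number of factors and a diverging largest error eigenvalue. Our upper bounds do not. Our lower bounds apply to any model that contains ours.

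Fan, Weng and Zhou (2019) derive minimax rates for $\mu'\Sigma^{-1}\mu$ when the optimal portfolio $\Sigma^{-1}\mu$ is sparse, and record the barrier $p\asymp n^2$ without that restriction. Here the portfolio may be dense. Hong, Li and Pan (2026) obtain consistency without sparsity when $p/n$ converges to a constant. Kong and Valiant (2018) give upper and lower bounds for a related regression functional with an unstructured covariance matrix and $p\gg n$. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) remove bias by Taylor expansions around a pilot that is accurate in norm. Cai, Liu and Zhou (2016) and Ren et al. (2015) give minimax rates for a sparse precision matrix and for its entries. These results do not locate the sparsity threshold for the Sharpe Ratio.

We borrow several ideas.

- Multiplying independent estimates of the mean follows Bai and Saranadasa (1996) and Chen and Qin (2010).
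- The linear part of our correction is the one in Janková and van de Geer (2015).
- Jin and Cai (2007) use frequencies of order $\sqrt{\log n}$ to separate a sparse component from a null component.
- Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999). Matching spectral moments is in the spirit of Kong and Valiant (2018).

The new ingredients are the nonlinear correction in Theorem 1, the conversion of dense priors into exactly sparse ones in Lemma B.3, and the cycle bound in Lemma C.1.

### 1.3 Organization of the Paper

Section 2 states the model. Section 3 constructs the precision matrix estimators. Section 4 gives the Sharpe Ratio results, and Section 5 concludes. Supplement A proves the upper bounds. Supplements B and C prove the lower bounds.

### 1.4 Notation

We write $|v|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|A\|_{l_\infty}$ for the largest absolute row sum. For symmetric $A$, $\|A\|\le\|A\|_{l_\infty}$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$. Total variation distance is TV, and $\mathrm i=\sqrt{-1}$. We put $\ell=\log p$, which is of order $\log n$ throughout. Constants $c,C$ may depend on the fixed numbers $K,M,\eta$ below. Symbols introduced in a supplement are local to it.

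## 2 Factor Model and Residuals

Excess returns follow
$$y_t=\alpha+Bf_t+u_t,\qquad t=1,\dots,n,$$
where the $K$ factors $f_t$ are observed. Write $\Sigma=\operatorname{cov}(u_t)$, $\Omega=\Sigma^{-1}$, $\mu=\mathbb Ey_t$ and $\Gamma=\operatorname{cov}(y_t)^{-1}$.

Fix one of the sets $T=\{0\}$, $T=\mathbb R$ or $T=[0,\infty)$. Our target is
$$\theta=\min_{\tau\in T}\,(\mu+\tau1_p)'\Gamma(\mu+\tau1_p).\tag{1}$$
The three choices give the three quantities in Section 4.2 of CMV. The first gives $\mu'\Gamma\mu$. The second gives $\mu'\Gamma\mu-(1_p'\Gamma\mu)^2/1_p'\Gamma1_p$. The third selects the first value if $1_p'\Gamma\mu>0$ and the second otherwise. This is the squared maximum Sharpe Ratio when weights sum to one (Maller and Turkington, 2002).

### 2.1 Assumptions

Fix $K$, a constant $M$ that is sufficiently large in terms of $K$, and $\eta\in(0,1/5]$.

**Assumption 1.** The vectors $f_t\sim N(\mu_f,\Sigma_f)$ and $u_t\sim N(0,\Sigma)$ are independent of each other and over time.

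**Assumption 2.** (i) The eigenvalues of $\Sigma$, $\Sigma_f$ and $p^{-1}(B,1_p)'(B,1_p)$ lie in $[1/M,M]$. (ii) $|\mu_f|\le M$ and $|\alpha|^2\le Mp$. (iii) Each row of $\Omega$ has at most $s$ nonzero entries. (iv) $\theta\le R$.

**Assumption 3.** $n^{1+\eta}\le p\le n^{1/\eta}$ and $1\le R\le p$.

Let $\mathcal P$ be the class given by Assumptions 1–2. We call $\theta$ *consistently estimable* if some estimator satisfies $\sup_{\mathcal P}\mathbb P(|\hat\theta-\theta|>\epsilon R)\to0$ for every $\epsilon>0$. Where $\theta\asymp R$, this gives the ratio consistency studied by CMV. All $O_p$ statements in the upper bounds are uniform over $\mathcal P$.

The Woodbury formula gives $v'\Gamma v=\min_b\{(v-Bb)'\Omega(v-Bb)+b'\Sigma_f^{-1}b\}$. Put $\Xi=(\alpha,B,1_p)$, $x=(d',\tau)'$ and $z=(1,x')'$. Substituting $b=\mu_f-d$ in (1) yields
$$\theta=\min_{x\in\mathbb R^K\times T}F(x),\qquad F(x)=z'\Xi'\Omega\,\Xi z+(d-\mu_f)'\Sigma_f^{-1}(d-\mu_f).\tag{2}$$

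The intercept matters. If $\alpha=0$, taking $x=0$ gives $\mu'\Gamma\mu\le\mu_f'\Sigma_f^{-1}\mu_f$. The condition $\mu'\Gamma\mu\ge cp$ in Assumption 8(ii) of CMV therefore requires an intercept, which appears in their simulations but not in their theoretical model. Our range of $R$ covers both that scale and bounded Sharpe Ratios.

### 2.2 Independent Residuals

Split the sample into two halves of size $\lfloor n/2\rfloor$. In half $h$, regress $y_t$ on $(1,f_t')'$ by least squares and set $\hat\Xi_h=(\hat\alpha_h,\hat B_h,1_p)$.

Multiply the residual matrix of each half by an orthonormal basis of the orthogonal complement of its regressors. This gives $N=\lfloor n/2\rfloor-K-1$ vectors, denoted $e_1,\dots,e_N$ in the first half and $e_1^*,\dots,e_N^*$ in the second. By Gaussian rotation invariance, these $2N$ vectors are i.i.d. $N(0,\Sigma)$. They are independent of the factors and of $\hat\Xi_1,\hat\Xi_2$.

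## 3 Precision Matrix Estimates for the Errors

### 3.1 Nodewise Regression

We use the following known result (van de Geer et al., 2014; see also Theorem 1 of CMV). Take $N\asymp n$ i.i.d. Gaussian vectors whose precision matrix satisfies Assumption 2, with $s\sqrt{\ell/n}\to0$. The nodewise lasso estimator $\check\Omega$ with penalty $C\sqrt{\ell/n}$, for $C$ large enough, satisfies $\|\check\Omega-\Omega\|_{l_\infty}=O_p(s\sqrt{\ell/n})$.

Compute $\check\Omega$ from $e_1,\dots,e_N$. As in Yuan (2010), let $\hat\Omega_{nw}$ be a symmetric matrix closest to it in $\|\cdot\|_{l_\infty}$. Then
$$\|\hat\Omega_{nw}-\Omega\|\le2\|\check\Omega-\Omega\|_{l_\infty}=O_p(s\sqrt{\ell/n}).\tag{3}$$

### 3.2 Algorithm for the Nonlinear Correction

Set $s_0=\lceil\sqrt{n\log n}\rceil$, $k_0=\lceil n^{1/4}\rceil$ and $\omega^2=\eta N\log n/(2M^6)$.

1. Form $\hat\Sigma=N^{-1}\sum_te_te_t'$.
2. Call a symmetric matrix $\Theta$ *feasible* if its eigenvalues lie in $[1/M,M]$ and
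$$\|(\Theta\hat\Sigma-I_p)_{IJ}\|\le n^{-1/4}\ell\quad\text{whenever }|I|\le k_0,\ |J|\le2s_0.$$
Let $\tilde\Omega$ be a feasible matrix whose largest number of nonzero entries in a row is minimal. If none exists, take $\tilde\Omega=I_p$.
3. Form the matrices $\xi_t=\tilde\Omega e_t^*e_t^{*\prime}\tilde\Omega-\tilde\Omega$.
4. For all $i,j$, set
$$\hat\Omega_{ij}=\tilde\Omega_{ij}-\frac1N\sum_{t=1}^N\xi_{t,ij}+\frac1\omega\operatorname{Im}\prod_{t=1}^N\Big(1+\frac{\mathrm i\omega\xi_{t,ij}}N\Big).\tag{4}$$

The first two terms of (4) are the usual debiased estimator. The last term estimates a close approximation to $\omega^{-1}\sin(\omega\,\mathbb E[\xi_{t,ij}\mid\hat\Sigma])$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $s\le s_0$. There is an event determined by $\hat\Sigma$, with probability tending to one uniformly over $\mathcal P$, on which*
$$\|\mathbb E[\hat\Omega\mid\hat\Sigma]-\Omega\|\le C\Big(\frac s{\sqrt{n\log n}}+n^{-1/8}\ell^6\Big),$$
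*and $\operatorname{Var}(a'\hat\Omega b\mid\hat\Sigma)\le Cn^{-1+\eta}|a|^2|b|^2$ for all $a,b\in\mathbb R^p$.*

**Remarks:**

1. The theorem controls the bias in spectral norm and the noise in each fixed direction. It does not say that $\|\hat\Omega-\Omega\|$ is small.
2. The algorithm uses $M$ and $\eta$, but not $s$ or $R$. Step 2 is a combinatorial search, and we do not have a polynomial-time substitute.

## 4 Sharpe Ratio Analysis with Many Assets

### 4.1 Consistency and Rates of Convergence

Let $\hat\mu_f$ and $\hat\Sigma_f$ be the sample moments of the factors. For an estimator $\Omega^\circ$ of $\Omega$, put
$$\hat F(x)=z'\hat\Xi_1'\Omega^\circ\hat\Xi_2z+(d-\hat\mu_f)'\hat\Sigma_f^{-1}(d-\hat\mu_f).$$
Define $\hat\theta(\Omega^\circ)=\min_{\mathbb R^K\times T}\hat F$ if $\hat F$ is strictly convex, and $\hat\theta(\Omega^\circ)=0$ otherwise.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

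*(i) If $s=o(\sqrt{n/\log n})$ and $p=o(n^2R^2)$, then*
$$\hat\theta(\hat\Omega_{nw})-\theta=O_p\Big(Rs\sqrt{\frac{\log n}n}+\frac{\sqrt p}n\Big).$$

*(ii) If $s=o(\sqrt{n\log n})$ and $p\le n^{3/2-\eta}R$, then*
$$\hat\theta(\hat\Omega)-\theta=O_p\Big(\frac{Rs}{\sqrt{n\log n}}+Rn^{-\eta/2}\Big).$$

**Remarks:**

1. For weights that sum to one, Theorem 7 of CMV keeps $1_p'\Gamma\mu/p$ away from zero. No such condition is needed here, because (1) avoids estimating a sign.
2. Neither estimator uses $R$. When $1\le\theta\le p$, one may take $R=\theta$ and read the results as bounds on $\hat\theta/\theta-1$.

### 4.2 Lower Bounds

Call a sequence $r_n$ *unavoidable* if, for all large $n$,
$$\inf_{\hat\theta}\sup_{\mathcal P}\mathbb P(|\hat\theta-\theta|\ge r_n)\ge1/3.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(i) For some $c>0$, the error $c\min\{R,\sqrt p/n\}$ is unavoidable.*

*(ii) For every $c_0>0$ there is $c>0$ such that, if $s\ge c_0\sqrt{n\log n}$, the error $cR$ is unavoidable. This remains true if $\alpha$ is known.*

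*(iii) If $p\ge n^{3/2+\eta}R$ and $s\ge n^\eta$, then for some $c>0$ the error $cR\min\{1,s\sqrt{\log n/n}\}$ is unavoidable.*

Part (i) is the classical bound for the squared norm of a Gaussian mean. Parts (ii) and (iii) are the new statements.

### 4.3 The Exact Thresholds

Theorem 2, and Theorem 3 applied along subsequences, give the main result. For its last sentence we also use the estimator $\hat\theta=0$, whose error is at most $R$.

**Theorem 4.** *Suppose Assumptions 1–3 hold.*

*(i) If $p\le n^{3/2-\eta}R$, then $\theta$ is consistently estimable if and only if $s=o(\sqrt{n\log n})$.*

*(ii) If $p\ge n^{3/2+\eta}R$, then $\theta$ is consistently estimable if and only if $s=o(\sqrt{n/\log n})$ and $p=o(n^2R^2)$. In this regime, for $s\ge n^\eta$, the minimax rate in probability is $\min\{R,\ Rs\sqrt{\log n/n}+\sqrt p/n\}$.*

**Remarks:**

1. The scale $R\asymp p$ of CMV belongs to case (i).
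2. Suppose $p\ge n^{3/2+\eta}$ and $s\gtrsim\sqrt{n/\log n}$. Supplement C, with $R=1$, shows that $\Omega=I_p$ cannot be tested against $\|\Omega-I_p\|\ge c$. So no estimator of $\Omega$ is uniformly consistent in spectral norm. Nevertheless, if $R\asymp p$ and $s=o(\sqrt{n\log n})$, the maximum Sharpe Ratio is consistently estimable.
3. Theorem 4 does not cover $p=n^{3/2+o(1)}R$. There, Theorems 2(i) and 3(ii) place the threshold between $\sqrt{n/\log n}$ and $\sqrt{n\log n}$.

## 5 Conclusion

In the Gaussian factor model of Assumptions 1–3, the maximum Sharpe Ratio has two sparsity thresholds. If $p$ exceeds $n^{3/2}R$ by a polynomial factor, nodewise regression with sample splitting is consistent whenever any method is. If $p$ is polynomially below $n^{3/2}R$, a nonlinear correction tolerates $\log n$ times as many nonzero entries, and no method tolerates more. We leave open the transition between the regimes, the exact error rate in the second one, and whether its threshold can be reached in polynomial time.

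## Supplement A

### Part 1

Put $\Delta=\tilde\Omega-\Omega$ and $\Lambda=\Delta\Sigma\Delta$, with columns $\Delta_j$ and $\Lambda_j$. The first lemma shows that $\Delta$ is sparse and $\Lambda$ is spread out.

**Lemma A.1.** *Under the conditions of Theorem 1, with probability tending to one, the following hold for every $j$.*

*(i) $\Delta_j$ has at most $2s$ nonzero entries, and $|\Delta_j|+|\Lambda_j|\le Cn^{-1/4}\ell$.*

*(ii) The $k_0$ entries of $\Lambda_j$ that are largest in absolute value have absolute sum at most $Cn^{-3/8}\ell^3$. Every other entry has absolute value at most $Cn^{-5/8}\ell^3$.*

**Proof of Lemma A.1.** Let $L$ be a fixed matrix of bounded norm, and let $k\ell\le n$. Apply Bernstein's inequality to products of Gaussian variables, and take a union bound over $1/4$-nets on all supports of size $k$. With probability tending to one,
$$|x'L(\hat\Sigma-\Sigma)y|\le C\sqrt{k\ell/n}\,|x||y|$$
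for all $x,y$ with at most $k$ nonzero entries.

With $L=\Omega$ and $k=2s_0$, this shows that $\Omega$ is feasible. With $L=I_p$ and $k=2s_0k_0$, it gives
$$|x'(\hat\Sigma-\Sigma)y|\le n^{-1/8}\ell\,|x||y|\tag{A.1}$$
for vectors with at most $2s_0k_0$ nonzero entries. We work on these two events.

By minimality, each row of $\tilde\Omega$ has at most $s$ nonzero entries. Since both matrices are feasible,
$$\|(\Delta\hat\Sigma)_{IJ}\|\le2n^{-1/4}\ell\qquad(|I|\le k_0,\ |J|\le2s_0).\tag{A.2}$$
Take $I=\{j\}$ and let $J$ be the support of $\Delta_j$. Then (A.1) and (A.2) give
$$|\Delta_j|^2/(2M)\le\Delta_j'\hat\Sigma\Delta_j\le2n^{-1/4}\ell\,|\Delta_j|.$$
Since $\|\Delta\Sigma\|\le C$, this proves (i).

Now let $x$ be a unit vector with at most $k_0$ nonzero entries. The vector $\Delta x$ has at most $2s_0k_0$ nonzero entries, and $|\Delta x|\le\sqrt{k_0}\max_i|\Delta_i|\le Cn^{-1/8}\ell$. Therefore
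$$|x'\Lambda_j|\le|x'\Delta\hat\Sigma\Delta_j|+|(\Delta x)'(\hat\Sigma-\Sigma)\Delta_j|\le Cn^{-1/2}\ell^3.$$
So any $k_0$ entries of $\Lambda_j$ have Euclidean norm at most $Cn^{-1/2}\ell^3$. Both claims in (ii) follow. **Q.E.D.**

**Proof of Theorem 1.** Condition on $\hat\Sigma$ in the event of Lemma A.1.

*Bias.* The mean of $\xi_t$ is $w=\tilde\Omega\Sigma\tilde\Omega-\tilde\Omega=\Delta+\Lambda$. Define $g(x)=\omega^{-1}\operatorname{Im}(1+\mathrm i\omega x/N)^N$. Independence over $t$ gives
$$\mathbb E\hat\Omega_{ij}-\Omega_{ij}=g(w_{ij})-\Lambda_{ij}.\tag{A.3}$$
Every $w_{ij}$ lies in the range $|x|\le Cn^{-1/4}\ell$. There, $|1+\mathrm i\omega x/N|^N\le\exp(\omega^2x^2/(2N))\le2$. Hence $|g|\le2/\omega$, $|g'|\le2$ and $|g'''|\le2\omega^2$ on this range. Also $g$ is odd and $g'(0)=1$.

If $\Delta_{ij}\ne0$, the absolute value of (A.3) is at most $2/\omega+|\Lambda_{ij}|$. If $\Delta_{ij}=0$, it is at most $\min\{3|\Lambda_{ij}|,\omega^2|\Lambda_{ij}|^3\}$. By Lemma A.1, its sum over a column is at most
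$$\frac{4s}\omega+Cn^{-3/8}\ell^3+Cs_0n^{-5/8}\ell^3+C\omega^2n^{-5/8}\ell^3|\Lambda_j|^2\le\frac{4s}\omega+Cn^{-1/8}\ell^6.$$
The bias matrix is symmetric, so this also bounds its spectral norm.

*Variance.* Put $V=\tilde\Omega\Sigma\tilde\Omega$ and $\zeta_t=\xi_t-w$. The covariance matrix $\mathcal K$ of $\operatorname{vec}\zeta_t$ has entries $V_{ii'}V_{jj'}+V_{ij'}V_{ji'}$. Thus $\|\mathcal K\|\le2\|V\|^2\le2M^6$. The linear term in (4) contributes variance at most $2M^6|a|^2|b|^2/N$.

Expand the product in (4) as
$$\sum_{U\subset\{1,\dots,N\}}\Big(\frac{\mathrm i\omega}N\Big)^{|U|}\Big(1+\frac{\mathrm i\omega w_{ij}}N\Big)^{N-|U|}\prod_{t\in U}\zeta_{t,ij}.$$
Terms with different $U$ are uncorrelated. For $|U|=k\ge1$, the array $(\prod_{t\in U}\zeta_{t,ij})_{ij}$ has as its covariance matrix the $k$th entrywise power of $\mathcal K$. This is a principal submatrix of $\mathcal K^{\otimes k}$, so its norm is at most $(2M^6)^k$. The variance contributed by the last term of (4) is therefore at most
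$$\frac{4|a|^2|b|^2}{\omega^2}\sum_{k\ge1}\binom Nk\Big(\frac{2M^6\omega^2}{N^2}\Big)^k\le\frac{4n^\eta}{\omega^2}|a|^2|b|^2.$$
**Q.E.D.**

### Part 2

**Proof of Theorem 2.** Let $\bar\Omega=\mathbb E[\Omega^\circ\mid e_1,\dots,e_N]$. In both cases $\|\bar\Omega-\Omega\|=O_p(b_n)$. With probability tending to one, the conditional variance of $a'\Omega^\circ b$ is at most $Cv_n^2|a|^2|b|^2$. The two sequences are as follows.

- In case (i), $b_n=s\sqrt{\ell/n}$ and $v_n=0$, by (3).
- In case (ii), $b_n=s/\sqrt{n\log n}+n^{-1/8}\ell^6$ and $v_n=n^{(\eta-1)/2}$, by Theorem 1.

Put
$$\epsilon_n=b_n+\Big(1+\frac p{nR}\Big)v_n+\frac1{\sqrt n}+\frac{\sqrt p}{nR}.$$
In each case $\epsilon_n\to0$, and $R\epsilon_n$ is at most a constant times the asserted rate.

Let $z_1,z_2$ be bounded deterministic vectors. Put $a_h=\Xi z_h$ and $\hat a_h=\hat\Xi_hz_h$, and suppose $|a_h|^2\le CR_h$ with $R_h\in\{R,p\}$. Given the factors, the errors $\hat a_h-a_h$ are independent $N(0,\sigma_h^2\Sigma)$ vectors with $\sigma_h^2=O_p(1/n)$. They are independent of the residual vectors. Chebyshev's inequality gives
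$$\begin{aligned}
\hat a_1'(\Omega^\circ-\bar\Omega)\hat a_2&=O_p\big(v_n\sqrt{(R_1+p/n)(R_2+p/n)}\big),\\
\hat a_1'\bar\Omega\hat a_2-a_1'\bar\Omega a_2&=O_p\big(\sqrt{(R_1+R_2)/n}+\sqrt p/n\big).
\end{aligned}$$
Adding the bias, we obtain
$$z_1'(\hat\Xi_1'\Omega^\circ\hat\Xi_2-\Xi'\Omega\,\Xi)z_2=O_p(\sqrt{R_1R_2}\,\epsilon_n).\tag{A.4}$$

Let $x_*$ attain the minimum in (2), and put $z_*=(1,x_*')'$. Then $|\Xi z_*|^2\le MR$, and Assumption 2 gives $|x_*|\le C$. Strong convexity gives $F(x)\ge\theta+cp|x-x_*|^2$ on $\mathbb R^K\times T$. Write
$$\hat F(x)-F(x)=g_0+g_1'(x-x_*)+(x-x_*)'G_2(x-x_*).$$
The factor moments have error $O_p(n^{-1/2})$. Applying (A.4) to $z_*$ and to coordinate vectors gives
$$g_0=O_p(R\epsilon_n),\qquad|g_1|=O_p(\sqrt{Rp}\,\epsilon_n),\qquad\|G_2\|=O_p(p\epsilon_n).$$
With probability tending to one, $\hat F$ is therefore strictly convex and
$$g_0-\frac{|g_1|^2}{2cp}\le\hat\theta(\Omega^\circ)-\theta\le g_0.$$
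Both bounds are $O_p(R\epsilon_n)$. **Q.E.D.**

## Supplement B

### Part 1

We first remove the factors. Take $\mu_f=0$ and $\Sigma_f=I_K$, and give the first $\lfloor p/2\rfloor$ assets zero loadings. Divide the other assets into $K$ nearly equal groups, each with unit loading on its own factor. These other assets have zero intercepts and independent standard normal errors. The condition on $(B,1_p)$ holds because $M$ is large.

Only the first block is informative. In Supplements B and C, the symbols $p,\alpha,\Omega$ refer to that block, which changes the conditions on $p$ only by constant factors. We observe $n$ independent $N(\alpha,\Omega^{-1})$ vectors. All our matrices have eigenvalues in $[1/2,2]$, so for each choice of $T$,
$$0\le\alpha'\Omega\alpha-\theta\le2(1_p'\Omega\alpha)^2/p.\tag{B.1}$$

We use the standard reduction to testing. Suppose two priors each put mass $1-o(1)$ on $\mathcal P$, and their data laws have $\mathrm{TV}\le1/10+o(1)$. Suppose also that $\theta=a_h+o_p(|a_1-a_0|)$ under prior $h$, for deterministic $a_0,a_1$. Then $|a_1-a_0|/3$ is unavoidable. Indeed, the test that picks the $a_h$ nearer to $\hat\theta$ has error probabilities summing to at least $1-\mathrm{TV}$.

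**Proof of Theorem 3(i).** Let $\Omega=I_p$. Compare $\alpha=0$ with independent symmetric entries $\alpha_j=\pm\varrho$, where $p\varrho^2=\frac14\min\{R,\sqrt p/n\}$. The chi-squared divergence is $\cosh(n\varrho^2)^p-1\le e^{1/32}-1$, so $\mathrm{TV}\le1/10$. Under the second prior, (B.1) gives $\theta=p\varrho^2(1+o_p(1))$. **Q.E.D.**

### Part 2

We now show that an exactly sparse random precision matrix can imitate a dense one.

Let $\mathcal W_0$ be the set of symmetric matrices with $\|W\|_{l_\infty}\le1/2$ and $\max_{ij}|W_{ij}|\le6\sqrt{\ell/n}$. For a $p\times n$ matrix $Z$ with rows $z_i'$, put $x_{ij}=z_i'z_j/\sqrt n$.

Fix a large constant $C_0$, and put $h(x)=(1+|x|)e^{\sigma^2x^2/2}$. The constant $\sigma>0$ is chosen so small that:

- $\sigma^2C_0^2\le1/5$ and $1/(2\sigma^2)\ge C_0+3$;
- $\mathbb Eh(\zeta)\le5$ for every Gaussian $\zeta$ with absolute mean at most $1$ and variance at most $6$.

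Let $\mathcal Z$ be the set of $Z$ such that
$$\max_{i\ne j}|x_{ij}|\le C_0\sqrt\ell,\quad\max_i|z_i|^2\le3n,\quad\Big\|\frac{Z'Z}p-I_n\Big\|\le n^{-\eta/3},\quad\max_i\sum_{j\ne i}h(x_{ij})\le6p.$$

**Lemma B.1.** *If the columns of $Z$ are i.i.d. $N(0,(I+W)^{-1})$, then $\mathbb P(Z\in\mathcal Z)\to1$ uniformly over $W\in\mathcal W_0$.*

**Proof of Lemma B.1.** Put $\Sigma=(I+W)^{-1}$. Then $\|\Sigma\|_{l_\infty}\le2$, and the entries of $\Sigma-I=-\Sigma W$ have absolute value at most $12\sqrt{\ell/n}$. Bernstein's inequality gives the first two conditions when $C_0$ is large. Bernstein's inequality and a net of the sphere in $\mathbb R^n$ give $\|Z'Z-\operatorname{tr}(\Sigma)I_n\|\le C\sqrt{np}$ with probability $1-o(1)$. This gives the third condition.

For the fourth, condition on $z_i$ with $|z_i|^2\le3n$. The vector $(x_{ij})_{j\ne i}$ is Gaussian with covariance at most $6I$. Its means are $\Sigma_{ij}|z_i|^2/(\Sigma_{ii}\sqrt n)$, and at most $C\sqrt n$ of them exceed one in absolute value.

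The function $\bar h(x)=h(\min\{|x|,C_0\sqrt\ell\})$ is bounded by $p^{1/8}$ and is $p^{1/8}$-Lipschitz. Thus $\sum_j\bar h(x_{ij})$ has mean at most $5p+o(p)$ and is a $p^{5/8}$-Lipschitz function of that vector. By Gaussian concentration it exceeds $6p$ with probability at most $e^{-cp^{3/4}}$. Take a union bound over $i$, and note that $\bar h(x_{ij})=h(x_{ij})$ under the first condition. **Q.E.D.**

**Lemma B.2.** *There is an odd function $k$ with $\int|y|^j|k(y)|\,dy\le C\ell^{(1-j)/2}$ for $j=0,1,2$ and the following property. Put $\nu(dy)=k(y)e^{-y^2/(2\sigma^2)}dy$ and $\Phi(x)=\int e^{xy}\nu(dy)$. For large $n$,*
$$|\Phi(x)-x|+|\Phi'(x)-1|\le p^{-3}\qquad(|x|\le C_0\sqrt\ell).$$

**Proof of Lemma B.2.** Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to one on $[-1,1]$. Put $b=C_1\sqrt\ell$, and define $k$ by $\int e^{\mathrm i\zeta y}k(y)\,dy=\mathrm i\zeta\chi(\zeta/b)$. Then $k(y)=b^2k_1(by)$ for a fixed real odd Schwartz function $k_1$. This gives the three integral bounds.

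For $\zeta\sim N(0,\sigma^{-2})$ we have $e^{xy-y^2/(2\sigma^2)}=e^{\sigma^2x^2/2}\,\mathbb Ee^{\mathrm i\zeta(y-\sigma^2x)}$. Hence
$$\Phi(x)=e^{\sigma^2x^2/2}\,\mathbb E\big[\mathrm i\zeta\chi(\zeta/b)e^{-\mathrm i\zeta\sigma^2x}\big].$$
If $\chi$ is replaced by $1$, the right side equals $x$. The error and its derivative are therefore at most $Ch(x)\,\mathbb E[(1+\zeta^2)1_{\{|\zeta|>b\}}]$. A sufficiently large $C_1$ gives the claim. **Q.E.D.**

Let $\Pi$ be a finitely supported law of a pair $(u,A)$. Here $u\in\mathbb R^p$ has entries bounded by a constant, and $A$ is symmetric with $\max_{ij}|A_{ij}|\le a/p$. Define
$$L_\Pi(Z)=\mathbb E_\Pi e^{-\operatorname{tr}(Z'AZ)/2},\qquad d\Pi^Z=\frac{e^{-\operatorname{tr}(Z'AZ)/2}}{L_\Pi(Z)}\,d\Pi.$$

**Lemma B.3.** *There is a constant $C_*$ such that, for each fixed $a\in(0,1/C_*]$ and each such $\Pi$, one can construct a joint law of $(u,A,\Omega,Z)$ with the following properties.*

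*(i) $\Omega-I\in\mathcal W_0$, and each row of $\Omega$ has at most $C_*a\sqrt{n\ell}$ nonzero entries. Given $(u,A,\Omega)$, the columns of $Z$ are i.i.d. $N(0,\Omega^{-1})$.*

*(ii) Uniformly on $\mathcal Z$, the density of $Z$ is $(1+o(1))c_\Pi\Psi(Z)L_\Pi(Z)$. Here $c_\Pi$ does not depend on $Z$, and $\Psi$ does not depend on $\Pi$.*

*(iii) Uniformly on $\mathcal Z$, the law of $(u,A)$ given $Z$ is within $o(1)$ of $\Pi^Z$ in total variation.*

*(iv) $u'\Omega u=|u|^2+u'Au+o_p(p)$.*

**Proof of Lemma B.3.**

*Step 1: Construction.* Draw $(u,A)$ from $\Pi$. Independently for $i<j$, draw a Poisson process on $\mathbb R$ with intensity
$$\sqrt n\,\big((a/p)|\nu|+A_{ij}\nu\big),$$
which is nonnegative. Let $W_{ij}=W_{ji}$ be the sum of its points divided by $\sqrt n$, and put $W_{ii}=A_{ii}$. Call the resulting law of $(u,A,W)$ $Q$.

Let $\mathcal W$ be the set of $W$ for which $\Omega=I+W$ meets the restrictions in (i). With $\phi$ the standard Gaussian density, define the joint law to be proportional to
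$$1_{\mathcal W}(W)\,\phi(Z)\,e^{-\operatorname{tr}(Z'WZ)/2}\,dZ\,dQ.\tag{B.2}$$
Property (i) follows. In effect, the prior is weighted by $\det(\Omega)^{-n/2}$, which cancels the determinant in the likelihood.

*Step 2: The measure without the indicator.* Fix $Z\in\mathcal Z$. The Laplace functional of a Poisson process gives
$$\mathbb E_Q[e^{-W_{ij}z_i'z_j}\mid u,A]=\exp\Big(\frac{a\sqrt n}p\int(e^{-x_{ij}y}-1)\,|\nu|(dy)-\sqrt nA_{ij}\Phi(x_{ij})\Big).$$
The first term in the exponent does not involve $A$. By Lemma B.2, the second is $-A_{ij}z_i'z_j+O(\sqrt n\,p^{-4})$. Multiplying over pairs and including the diagonal,
$$\phi(Z)\,\mathbb E_Q[e^{-\operatorname{tr}(Z'WZ)/2}\mid u,A]=(1+o(1))\,\Psi(Z)\,e^{-\operatorname{tr}(Z'AZ)/2},\tag{B.3}$$
uniformly in $(Z,u,A)$.

After this exponential weighting, the processes are still independent and Poisson given $(Z,u,A)$. Their intensities are multiplied by $e^{-x_{ij}y}$, and so have densities at most
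$$\frac{2a\sqrt n}p|k(y)|\,e^{-x_{ij}y-y^2/(2\sigma^2)}\le\frac{2a\sqrt n}p|k(y)|\,h(x_{ij}).\tag{B.4}$$

*Step 3: The indicator is negligible.* We claim that $W\in\mathcal W$ with probability $1-o(1)$ under these weighted processes, uniformly in $(Z,u,A)$.

For $|y|>\sqrt\ell$, the exponential on the left of (B.4) is at most $p^{-3}$. The expected total number of such points therefore tends to zero. Each pair has expected count at most $p^{-1/3}$, so with probability $1-o(1)$ no pair has more than six points. This gives $\max|W_{ij}|\le6\sqrt{\ell/n}$.

By (B.4) and the last condition in $\mathcal Z$, the number of points in a row is Poisson with mean at most $Ca\sqrt{n\ell}$. The sum of $|y|/\sqrt n$ over a row has mean at most $Ca$. After discarding points with $|y|>\sqrt\ell$, its summands are at most $\sqrt{\ell/n}$. By Chernoff's bound, each of these two quantities exceeds twice the stated bound with probability at most $\exp(-ca\sqrt{n/\ell})$. A union bound over rows proves the claim when $C_*$ is large.

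Thus inserting $1_{\mathcal W}$ in (B.3) changes it by a factor $1-o(1)$. This shows that (B.2) has positive mass, and proves (ii) and (iii).

*Step 4: The quadratic form.* Under the weighted processes, for $i\ne j$,
$$\mathbb EW_{ij}=A_{ij}\Phi'(x_{ij})+\bar W_{ij},\qquad\bar W_{ij}=-\frac ap\int y\sinh(x_{ij}y)\,|\nu|(dy).$$
Put $\bar W_{ii}=0$. Since $|\sinh v|\le|v|e^{|v|}$, Lemma B.2 gives $|\bar W_{ij}|\le Ch(x_{ij})/(p\sqrt\ell)$. Hence $\|\bar W\|\le C/\sqrt\ell$, and $\mathbb E\,u'Wu=u'Au+o(p)$.

By independence and (B.4), $\operatorname{Var}(u'Wu)\le Cp$. Chebyshev's inequality, Step 3 and Lemma B.1 prove (iv). **Q.E.D.**

### Part 3

It remains to choose two dense priors. Their entries must be $O(1/p)$ with no extra logarithm, so we use bounded variables that match Gaussian moments.

**Lemma B.4.** *For each fixed $a>0$ there are laws $\Pi_0,\Pi_1$ as above and constants $j_0\ne j_1$ such that, uniformly on $\mathcal Z$:*

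*(i) $L_{\Pi_0}(Z)/L_{\Pi_1}(Z)\to1$;*

*(ii) the laws of $u$ under $\Pi_0^Z$ and $\Pi_1^Z$ have $\mathrm{TV}\to0$;*

*(iii) $(|u|^2+u'Au)/p\to1-j_\iota$ in probability under $\Pi_\iota^Z$, for $\iota=0,1$.*

*Both laws are invariant under $(u,A)\mapsto(Du,DAD)$ for every diagonal sign matrix $D$.*

**Proof of Lemma B.4.** Fix integers $m>\eta^{-2}$ and $q\ge2/\eta$. Let $\vartheta$ have the $m$-point Gauss–Hermite law. This law is symmetric and finitely supported, and it has the moments of $N(0,1)$ through order $2m-1$. The quadrature error for a polynomial $f$ is a positive multiple of a value of $f^{(2m)}$. So every even moment of $\vartheta$ is at most the Gaussian one. Consequently $\psi(v)=\log\mathbb Ee^{v\vartheta}$ satisfies
$$0\le v^2/2-\psi(v)\le Cv^{2m}\qquad(v\in\mathbb R).\tag{B.5}$$

For a small constant $r>0$ and $l=0,\dots,q+1$, put
$$r_l=(l+1)r,\qquad\lambda_l=\frac{r_l}{1+r_l},\qquad w_{\iota l}=2^{-q}\binom{q+1}l1_{\{l\equiv\iota\bmod2\}}.$$
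The vectors $w_0,w_1$ are probability vectors, and their difference is proportional to a finite difference of order $q+1$. Hence
$$\sum_l(w_{0l}-w_{1l})r_l^j=0\qquad(0\le j\le q).\tag{B.6}$$
The numbers $j_\iota=\sum_lw_{\iota l}\lambda_l$ are different, because the derivative of order $q+1$ of $x/(1+x)$ has no zero on $(0,\infty)$.

Let $O_\iota$ be an orthogonal matrix with first row $(\sqrt{w_{\iota l}})_l$. Put $J_\iota=O_\iota\operatorname{diag}(\lambda_l)O_\iota'$, whose upper left entry is $j_\iota$. Let $V$ be a $p\times(q+2)$ matrix of independent copies of $\vartheta$. Under $\Pi_\iota$, let $u$ be the first column of $V$ and let $A=-VJ_\iota V'/p$. For small $r$, we have $\max|A_{ij}|\le a/p$ and $\|J_\iota\|\le1/4$. Sign invariance follows from the symmetry of $\vartheta$.

Let $G$ be an $n\times(q+2)$ standard Gaussian matrix, and put $\beta=ZGJ_\iota^{1/2}/\sqrt p$. The Hubbard–Stratonovich identity reads
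$$e^{-\operatorname{tr}(Z'AZ)/2}=\mathbb E_G\exp\Big(\sum_{i,l}V_{il}\beta_{il}\Big).$$
Thus $L_{\Pi_\iota}(Z)=\mathbb E_G\exp(\sum\psi(\beta_{il}))$. Moreover, $\Pi_\iota^Z$ can be generated in two stages. First draw $G$ with density proportional to $\phi(G)\exp(\sum\psi(\beta_{il}))$. Then draw the $V_{il}$ independently, from the law of $\vartheta$ weighted by $e^{\beta_{il}\vartheta}$.

Let $\mathbb G$ be the Gaussian law of $G$ obtained by replacing $\psi(v)$ with $v^2/2$. Its normalizing constant is
$$L_*(Z)=\prod_l\det(I_n-\lambda_lZ'Z/p)^{-1/2},$$
which does not depend on $\iota$. Put $H=ZZ'/p$. Under $\mathbb G$, the columns of $\beta O_\iota$ are independent centered Gaussian vectors with covariances $\lambda_lH(I-\lambda_lH)^{-1}$. Hence $\operatorname{Var}(\beta_{il})\le CH_{ii}\le Cn/p$. By (B.5),
$$1\ge\frac{L_{\Pi_\iota}(Z)}{L_*(Z)}=\mathbb E_{\mathbb G}\exp\Big(-\sum_{i,l}\big(\beta_{il}^2/2-\psi(\beta_{il})\big)\Big)\ge1-Cp(n/p)^m\to1.$$
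This proves (i). It also shows that the first-stage law is within $o(1)$ of $\mathbb G$ in total variation.

Under $\mathbb G$, the first column of $\beta$ is $N(0,F_\iota(H))$, where
$$F_\iota(t)=\sum_lw_{\iota l}\frac{\lambda_lt}{1-\lambda_lt}.$$
For $t$ near one, this equals $t\sum_{j\ge0}(t-1)^j\sum_lw_{\iota l}r_l^{j+1}$. So (B.6) gives $|F_0(t)-F_1(t)|\le C|t-1|^q$ there, while $F_\iota(t)\ge c>0$.

The matrix $H$ has $n$ nonzero eigenvalues, all within $n^{-\eta/3}$ of one. The two Gaussian laws are supported on its range, and their Kullback–Leibler divergence is at most $Cn^{1-2q\eta/3}\to0$. The second stage generates $u$ from the first column of $\beta$ by the same rule under both priors. This proves (ii).

Finally, $\max|\beta_{il}|\to0$ in probability. Given $\beta$, the entries of $V$ are bounded and independent, with means $o(1)$ and second moments $1+o(1)$. Hence $V'V/p\to I$ in probability. Since $u'Au=-(V'u)'J_\iota(V'u)/p$, this proves (iii). **Q.E.D.**

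**Proof of Theorem 3(ii).** Choose a constant $a\le1/C_*$ with $C_*a\sqrt{n\ell}\le c_0\sqrt{n\log n}$. Apply Lemma B.3 to the laws of Lemma B.4. Set $\alpha=\sqrt{c_1R/p}\,u$, with $c_1>0$ so small that $|\alpha|^2\le R/2$ always. Both priors are then supported on $\mathcal P$.

Under both laws, $\mathcal Z$ has probability $1-o(1)$. Lemmas B.3(ii) and B.4(i) force $c_{\Pi_0}/c_{\Pi_1}\to1$, so the two laws of $Z$ have $\mathrm{TV}\to0$. Lemmas B.3(iii) and B.4(ii) extend this to $(Z,u)$. Both $\alpha$ and the observations $\alpha1_n'+Z$ are functions of $(Z,u)$.

Lemmas B.3(iii)–(iv) and B.4(iii) give $\alpha'\Omega\alpha=c_1R(1-j_\iota+o_p(1))$. Because $\nu$ is odd and $\mathcal W$ is invariant under sign changes, the construction (B.2) preserves sign invariance. Hence $\mathbb E(1_p'\Omega\alpha)^2=\mathbb E|\Omega\alpha|^2\le CR$. By (B.1), $\theta=c_1R(1-j_\iota+o_p(1))$ as well. The testing reduction completes the proof. **Q.E.D.**

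## Supplement C

This supplement proves Theorem 3(iii). We place small intercepts and a random graph on the same hidden set of assets.

### Part 1

Fix $c_2\in(0,1/16]$ with $64c_2^2\le\eta/8$, and put
$$m=n^{1+\eta/4}R,\quad\pi=\frac mp,\quad d=\tfrac13\min\Big\{s,\sqrt{\frac n{\log n}}\Big\},\quad\delta=c_2\sqrt{\frac{\log n}n},\quad\rho=d\delta.$$
Then $\rho\le1/48$, $d\ge n^\eta/3$ and $\pi+n^{-1/2}=o(\rho)$.

Include each asset in a set $S$ independently with probability $\pi$. Join each pair in $S$ independently with probability $q=d/m$, and let $G$ be the $p\times p$ adjacency matrix. Let $\mathcal G$ be the event that
$$\big||S|-m\big|\le m/\log n,\qquad\text{all degrees are at most }2d,\qquad\|G-q1_S1_S'\|\le\sqrt d\log n.$$
The scalar and matrix Bernstein inequalities give $\mathbb P(\mathcal G)\to1$.

Under prior 0, set $\Sigma=I$. Under prior 1, also set $\Sigma=I$ outside $\mathcal G$. On $\mathcal G$, let $D$ be the diagonal part of $(I-\delta G)^{-1}$ and set
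$$\Sigma=D^{-1/2}(I-\delta G)^{-1}D^{-1/2}.$$
Its inverse has at most $2d+1\le s$ nonzero entries per row.

The Neumann series gives $1\le D_{ii}\le1+Cd\delta^2$. It also shows that $E=\Sigma-I$ is supported on $S\times S$ and satisfies
$$E_{ii}=0,\qquad0\le E_{ij}\le2\delta,\qquad\|E\|_{l_\infty}\le4\rho.\tag{C.1}$$

Put $\kappa=3\delta\sqrt d\log n$. On $\mathcal G$, prior 1 has $\|\Sigma-(I-\delta q1_S1_S')^{-1}\|\le\kappa$ for large $n$. Since $\delta q=\rho/m$, under either prior we have
$$\Sigma\preceq\Sigma_*:=I+\kappa\operatorname{diag}(1_S)+1_S1_S'/m.$$
Define
$$\sqrt n\,\alpha=\gamma1_S+\zeta,\qquad\gamma^2=\frac{nR}{2m},\qquad\zeta\sim N(0,\Sigma_*-\Sigma).$$
Given $(S,G)$, the statistic $Y=\sqrt n\,\bar y$ now has the law $N(\gamma1_S,\Sigma_*)$ under both priors.

We next compute $\theta$. The vector $\zeta$ is supported on $S$, and
$$\mathbb E|\zeta|^2/n\le C(m\kappa+1)/n=o(R\rho),$$
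because $n^{\eta/4}\kappa/\rho\to0$. The cross term $2\gamma1_S'\Omega\zeta/n$ is $O_p(\sqrt{R/n})=o_p(R\rho)$. Also $|S|=m+o_p(m\rho)$. Under prior 1, on $\mathcal G$,
$$1_S'\Omega1_S=|S|-\delta1_S'G1_S+O(md\delta^2)=|S|-m\rho(1+o(1)).$$
Since $\Omega\alpha$ is supported on $S$, the right side of (B.1) is $O_p(R\pi)=o_p(R\rho)$. Therefore, under prior $\iota\in\{0,1\}$,
$$\theta=\frac R2\big(1-\iota\rho+o_p(\rho)\big).\tag{C.2}$$
Both priors put mass $1-o(1)$ on $\mathcal P$.

### Part 2

Consider two realizations $(S,G,E)$ and $(\tilde S,\tilde G,\tilde E)$ from prior 1, and write $\tilde{\mathcal G}$ for the good event of the second. Let $E_J$ be $E$ with all entries outside $J\times J$ set to zero, where $J=S\cap\tilde S$.

**Lemma C.1.** *Put $\beta=n^{1+\eta/8}/m\le1$. For fixed $(S,G,\tilde S)$,*
$$\mathbb E_{\tilde G}\big[1_{\tilde{\mathcal G}}\det(I-E\tilde E)^{-(n-1)/2}\big]\le\exp(\beta\,1_p'E_J1_p).$$

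**Proof of Lemma C.1.** Form a multigraph on $\tilde S$ with red edges of weight $(E_J)_{ij}$ and blue edges of weight $\delta\tilde G_{ij}$. Put $P=E_J+\delta\tilde G$. On $\tilde{\mathcal G}$, $\|4P\|_{l_\infty}\le24\rho\le1/2$.

Call a simple cycle *mixed* if it contains both colors. A red edge and a parallel blue edge count as a mixed cycle of length two. The weight of a walk or cycle is the product of its edge weights.

*Step 1: Reduction to cycles.* We claim that on $\tilde{\mathcal G}$,
$$0\le-\log\det(I-E\tilde E)=\sum_{k\ge1}\frac{\operatorname{tr}((E_J\tilde E)^k)}k\le\sum_{\mathcal C\text{ mixed}}4^{|\mathcal C|}\operatorname{weight}(\mathcal C).\tag{C.3}$$
The diagonal of $\tilde E$ is zero. For $i\ne j$, $\tilde E_{ij}$ is at most the total weight of blue walks from $i$ to $j$. So the $k$th trace is at most the total weight of closed walks in which $k$ red steps alternate with $k$ blue segments. Each red step and each blue segment has distinct endpoints.

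Every such walk uses all the edges of some mixed cycle. To see this, erase loops within each blue segment, leaving a nonempty simple path. Follow the shortened walk until it first repeats a vertex. The cycle so formed cannot lie within one segment, so it contains both colors.

Fix a mixed cycle $\mathcal C$ and one of its red edges. Consider the walks that use every edge of $\mathcal C$. At least one of the $k$ rotations of each such walk starts with the fixed red edge. We may therefore drop the factor $1/k$ and count only walks that start with it, in either of its two directions.

Mark the first traversal of each other edge of $\mathcal C$. The walks between consecutive marked steps have total weights bounded by entries of $(I-P)^{-1}$, whose row sums are at most $2$. Each vertex of $\mathcal C$ starts two directed edges of $\mathcal C$. Summing over the next marked step and the walk that leads to it thus costs a factor of at most $4$. The final return costs at most $2$. The total is at most $2\cdot4^{|\mathcal C|-1}\cdot2\operatorname{weight}(\mathcal C)$, which proves (C.3).

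*Step 2: Exposing the blue edges.* Let $U(\tilde G)$ be $n/2$ times the right side of (C.3). It vanishes when there are no blue edges. Expose the pairs $e\subset\tilde S$ one at a time. Let $U_e\ge0$ be the increase in $U$ from adding $e$ to the blue edges found so far. Then $U_e$ is determined before $e$ is exposed, and $U=\sum_e\tilde G_eU_e$.

A new mixed cycle consists of $e=\{i,j\}$ and a path from $i$ to $j$ containing a red edge. All weights are nonnegative, so we may bound these paths using the final graph. On $\tilde{\mathcal G}$ this gives
$$U_e\le2n\delta\,\big[(I-4P)^{-1}(4E_J)(I-4P)^{-1}\big]_{ij}.$$
By (C.1) and $\|(I-4P)^{-1}\|_{l_\infty}\le2$,
$$U_e\le64n\delta^2\le\tfrac\eta8\log n,\qquad\sum_eU_e\le32n\delta\,1_p'E_J1_p.$$
Consequently, on $\tilde{\mathcal G}$,
$$\sum_eq(e^{U_e}-1)\le32\,q\,n^{1+\eta/8}\delta\,1_p'E_J1_p\le\beta\,1_p'E_J1_p.$$
Successive conditioning shows that $e^U/\prod_e\{1+q(e^{U_e}-1)\}$ has mean one. The last display then gives $\mathbb E[1_{\tilde{\mathcal G}}e^U]\le\exp(\beta1_p'E_J1_p)$. Together with (C.3), this proves the lemma. **Q.E.D.**

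**Proof of Theorem 3(iii).** After an orthogonal transformation over time, the data consist of $Y$ and a matrix $X$ of $n-1$ independent $N(0,\Sigma)$ vectors. These are independent given $(S,G)$.

Represent the rank-one part of $\Sigma_*$ by a standard normal variable $g$, and reveal $g$ to the statistician. Given $(S,g)$, the coordinates of $Y$ are independent. They have the standard normal density $\phi$ outside $S$, and the density $f$ of $N(\gamma+g/\sqrt m,1+\kappa)$ on $S$. The pair $(Y,g)$ has the same law under both priors. Under prior 0, $X$ is standard Gaussian and independent of this pair.

Fix $g$ with $|g|\le\log n$, which has probability $1-o(1)$. Let $\chi^2(Y)$ be the chi-squared divergence of the law of $X$ given $(Y,g)$ under prior 1 from the standard Gaussian law. The usual Gaussian integral gives
$$1+\mathbb E\chi^2(Y)=\mathbb E\det(I-E\tilde E)^{-(n-1)/2},$$
where $(S,G)$ and $(\tilde S,\tilde G)$ are drawn independently from their conditional law given $(Y,g)$.

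Given the two sets, the graphs are independent with their original laws. After averaging over $Y$, the pairs of membership indicators are i.i.d. across assets, and
$$\mathbb P(i\in S\cap\tilde S)=\int\frac{\pi^2f^2}{(1-\pi)\phi+\pi f}\le\frac{\pi^2}{1-\pi}\int\frac{f^2}\phi\le2\pi^2.$$
The last inequality uses $\gamma+g/\sqrt m\to0$ and $\kappa\to0$. So, given $(S,G)$, the indicators $\xi_i=1_{\{i\in\tilde S\}}$ for $i\in S$ are independent with means at most $2\pi$.

We use Finner's (1992) inequality. Suppose each nonnegative function $f_e$ depends only on the independent variables indexed by $e$, and the weights $a_e\ge0$ satisfy $\sum_{e\ni i}a_e\le1$ for all $i$. Then $\mathbb E\prod_ef_e^{a_e}\le\prod_e(\mathbb Ef_e)^{a_e}$.

By (C.1), it applies with $a_{\{i,j\}}=E_{ij}$ and $f_{\{i,j\}}=e^{2\beta\xi_i\xi_j}$. Also $\sum_{i<j}E_{ij}\le m$. Thus
$$\mathbb E[\exp(\beta1_p'E_J1_p)\mid S,G]\le\exp\big(4\pi^2(e^{2\beta}-1)m\big)\le\exp\big(Cn^{3+5\eta/8}R^2/p^2\big)\to1.$$
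Outside $\tilde{\mathcal G}$ the determinant equals one. Lemma C.1 now gives
$$1+\mathbb E\chi^2(Y)\le\mathbb P(\tilde{\mathcal G}^c)+1+o(1)=1+o(1).$$
Hence the two data laws have $\mathrm{TV}\to0$. By (C.2) and the testing reduction, $R\rho/6$ is unavoidable. Since $\rho=(c_2/3)\min\{1,s\sqrt{\log n/n}\}$, the proof is complete. **Q.E.D.**
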